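\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\CP}{C_{\text{PIR}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cz}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\title{Private Information Retrieval from Multiple Access Channels: Uncomputability of the Capacity and a Characterization of Privacy for Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-round private information retrieval of one of $M$ messages from $N$ replicated, non-colluding databases that answer through a finite-alphabet memoryless multiple access channel (MAC-PIR). Banawan and Ulukus left the capacity of this problem open for general channels. We prove that it is uncomputable. For every fixed $N\geq2$ and $M\geq2$, no algorithm that receives a channel, including its alphabets, approximates the capacity to within a fixed number of bits. This holds even for deterministic channels. Hence, there is no general single-letter or finite-letter formula with computable cardinality bounds. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick. Next, we characterize the channels, noisy or not, on which privacy is \emph{free}, meaning that the full cooperative capacity is privately achievable. For all $N,M\geq2$, privacy is free if and only if this capacity can be approached by channel coding each message separately and retrieving one coded symbol per channel use. The condition is an explicit infinite sequence of linear programs. Finally, we show that the conjunction channel has free privacy exactly when $N\geq2^{M-1}$.
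\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{Chor}, a user downloads one of $M$ messages from $N$ replicated databases, and no single database may learn which one. When the answers arrive on separate noiseless links, Sun and Jafar \cite{SJ} showed that the best rate is $(1+\frac1N+\cdots+\frac1{N^{M-1}})^{-1}$. Capacity formulas have since been found for many variants.

Banawan and Ulukus \cite{BU} introduced the variant in which a multiple access channel (MAC) combines the answers. They observed that the channel can cancel the undesired messages by itself, so that privacy may cost nothing. This happens on the binary additive MAC, and on the conjunction MAC if $N\geq2^{M-1}$, but not on every channel. They left open the capacity of a general MAC, and the least number of databases that the conjunction MAC requires. Later work has concentrated on the Gaussian MAC, with lattice schemes in \cite{SC,EC}. Recently, \cite{EC2} proved that privacy is never free on the two-database Gaussian MAC with unit gains and equal powers. To our knowledge, neither the capacity of a general MAC nor the class of channels with free privacy has been characterized for a given $M$.

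In this paper, we first resolve the capacity problem in the negative. For every fixed $N,M\geq2$, no algorithm approximates the MAC-PIR capacity of an arbitrary deterministic finite-alphabet channel to within a fixed number of bits. The obstruction is on the converse side: every algorithmically generated family of valid upper bounds is arbitrarily loose on some channel.

Undecidability is known for exact network coding and for conditional information inequalities \cite{Li,KY}. Uncomputability was recently shown for Gaussian network capacity \cite{Gauss} and for quantum capacity \cite{Quantum}. In a network, one can choose a topology and give different tasks to different nodes. Here, there is one receiver, there are only two active transmitters, and both hold all the data. We obtain a network from the privacy constraint. Since every query is consistent with every demand, any scheme unfolds into a tree of virtual receivers. We design a channel that forces this tree to satisfy a prescribed system of entropy constraints, and we show that such constraints can describe permutations of the channel uses. We then apply the theorem of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}, a strengthening of $\text{MIP}^*=\text{RE}$ \cite{MIP}, that local tests on permutations are undecidable.

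We then turn to free privacy, where coding across channel uses plays a much smaller role. For every discrete memoryless MAC and all $N,M\geq2$, we show that free privacy, whenever it is possible, can be obtained by a retrieval rule that acts on one channel use at a time. This gives a necessary and sufficient condition in terms of a sequence of linear programs. The same analysis shows that the $2^{M-1}$ databases used in \cite{BU} for the conjunction MAC are necessary.

\section{System Model}
We use the MAC-PIR model of \cite{BU}. The messages $W_1,\ldots,W_M$ are independent and uniform on $\{0,1\}^L$, and each of the $N$ databases stores all of them. To retrieve $W_m$, the user sends queries $Q_1^{[m]},\ldots,Q_N^{[m]}$, which are jointly independent of the messages. The answer $A_n^{[m]}\in\mathcal{X}_n^t$ of database $n$ is a function of its query and the messages. The user observes the output $Y^{[m]}\in\mathcal{Y}^t$ of $t$ uses of a memoryless channel $p(y|x_1,\ldots,x_N)$ with finite alphabets. The channel is \emph{deterministic} if $y=f(x_1,\ldots,x_N)$ for a function $f$.

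The privacy constraint is
\begin{align}\label{privacy}
(Q_n^{[m]},A_n^{[m]},W_{1:M})\sim(Q_n^{[m']},A_n^{[m']},W_{1:M}),\quad\text{for all } n,m,m'.
\end{align}
We identify a query with the answer function that it requests. Queries then range over finite sets, and \eqref{privacy} says that the law of $Q_n^{[m]}$ does not depend on $m$.

A rate $R$ is achievable if there is a sequence of private schemes with $t\to\infty$ and $L/t\to R$ in which, for every $m$, the user decodes $W_m$ from $(Q_{1:N}^{[m]},Y^{[m]})$ with vanishing error probability. The capacity $\CP$ is the supremum of the achievable rates. By Fano's inequality, it is at most the cooperative capacity
\begin{align}
C_0=\max_{p(x_1,\ldots,x_N)}I(X_1,\ldots,X_N;Y).
\end{align}
We say that \emph{privacy is free} if $\CP=C_0$.

Logarithms are binary, and $[t]=\{1,\ldots,t\}$. A string $S$ of length $t$ is viewed as a function on $[t]$, with letters $S(\eta)$ and restrictions $S|_I$. Maps on letters act on strings letter by letter, and $d_H$ is the Hamming distance.

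\section{Main Results and Discussions on MAC-PIR}
We begin with the capacity of a general channel.

\begin{theorem}[Uncomputability]\label{Thm1}
Fix $N\geq2$, $M\geq2$ and $g>0$. Suppose that an algorithm lists pairs $(f,r)$, where $f$ is the table of a deterministic finite-alphabet MAC with $N$ inputs, $r$ is rational, and $\CP(f)\leq r$. Then, for some $f$, it lists no pair with $r\leq\CP(f)+g$. In particular, no algorithm computes $\CP(f)$ from $f$ to within any fixed number of bits.
\end{theorem}

We prove Theorem~\ref{Thm1} in Section~\ref{sec:unc}.

\begin{remark}
Consider a formula made of finitely many maximizations and minimizations of linear combinations of entropies, over distributions that satisfy rational polynomial constraints such as Markov chains. If its blocklength and the cardinalities of its auxiliary variables are computable from the channel, then so is its value: replace each entropy by a uniformly close polynomial and apply real quantifier elimination. Hence, no such formula gives $\CP$ for all channels, even within a constant gap. Formulas with unbounded auxiliary alphabets are not excluded.
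\end{remark}

\begin{remark}
The difficulty comes entirely from privacy, since without it the capacity of $f$ is the logarithm of the size of its range. The channels in our proof have very large alphabets. The theorem does not concern any one fixed channel, and it does not exclude approximation within a multiplicative factor.
\end{remark}

For the second result, a \emph{$k$-ary table} is a tuple $F=(F_1,\ldots,F_N)$ of maps $F_n:[k]^M\to\mathcal{X}_n$. Let $\omega$ be uniform on $[k]^M$, let $Y$ be the output of one channel use with input $F(\omega)$, and put $I_m(F)=I(\omega_m;Y)$. Define $\lambda_k$ by the following linear program over distributions $P_1,\ldots,P_M$ on $k$-ary tables:
\begin{align}\label{LP}
\lambda_k=\max\quad&\lambda\notag\\
\text{s.t.}\quad&\lambda\leq\sum_FP_m(F)I_m(F),\quad m\in[M],\notag\\
&\text{for each $n$, the law of $F_n$ under $P_m$ does not depend on $m$.}
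\end{align}

\begin{theorem}[Privacy for free]\label{Thm2}
For every finite-alphabet memoryless MAC and all $N,M\geq2$, each rate $\lambda_k$ is achievable. Moreover, privacy is free if and only if
\begin{align}\label{free}
\lambda_k\geq C_0-\frac{|\mathcal{Y}|-1}{k\ln2}\quad\text{for every }k\geq1.
\end{align}
\end{theorem}

We prove Theorem~\ref{Thm2} in Section~\ref{sec:free}.

\begin{remark}
It was shown in \cite{BU} that the retrieval scheme must in general be adapted to the MAC. Theorem~\ref{Thm2} shows that a different separation holds whenever privacy is free. Each message can first be protected by its own point-to-point code, and retrieval can then proceed symbol by symbol. The query rules of \cite{BU} for the additive and conjunction channels are tables with $k=2$.
\end{remark}

\begin{remark}
If privacy is not free, then a single finite linear program proves it. By Theorem~\ref{Thm1}, upper bounds on $\CP$ have no such certificates in general. We do not claim that \eqref{free} is a decision procedure, since it involves every $k$.
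\end{remark}

\begin{corollary}[Exact threshold for the conjunction MAC]\label{Cor}
For $Y=X_1\wedge\cdots\wedge X_N$ and $N,M\geq2$, we have $\CP=1$ if and only if $N\geq2^{M-1}$. The same holds for the disjunction MAC.
\end{corollary}

Sufficiency is due to \cite{BU}. We prove necessity in Section~\ref{sec:and}.

\section{Query Trees and Outer Codes}
Both theorems use the following two lemmas. The first is our converse tool. A related tree appears in \cite{SJLDC}.

Let $\T$ be the infinite tree with two kinds of vertices, \emph{nodes} and \emph{sessions}. Each node has a type in $[N]$, and each session $e$ has a color $c(e)\in[M]$. Each node is adjacent to exactly one session of each color, and each session to exactly one node of each type. By an automorphism of $\T$ we mean one that preserves types and colors. Automorphisms act transitively on the nodes of each type.

\begin{lemma}[Query tree]\label{L:tree}
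For every private scheme there is a family $Q=(Q_v)$ of queries, indexed by the nodes of $\T$ and independent of $W_{1:M}$, such that the $N$ queries of every session of color $m$ are distributed as $Q_{1:N}^{[m]}$. The law of $Q$ is invariant under automorphisms.
\end{lemma}

\begin{Proof}
Let $p_e$ be the law of $Q_{1:N}^{[c(e)]}$. For a node $v$ of type $n$, let $p_v$ be the law of $Q_n^{[m]}$, which does not depend on $m$. To a finite connected union of sessions, together with their nodes, assign the law $\prod_ep_e(q_e)/\prod_vp_v(q_v)^{\deg(v)-1}$, where $\deg(v)$ counts the chosen sessions at $v$. Adding a session amounts to drawing its other $N-1$ queries conditionally on the one already present. Hence, these laws are consistent and define $Q$. The formula is invariant under automorphisms.
\end{Proof}

\medskip
We write $A_v$ for the answer to $Q_v$, $A_e$ for the $N$ answers of session $e$, and $Y_e$ for the corresponding channel output. The second lemma is our achievability tool.

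\begin{lemma}[Outer code]\label{L:outer}
Let $U_1,\ldots,U_M$ be independent finite random variables. For each $m$, let $P_m$ be a distribution on tuples $F=(F_1,\ldots,F_N)$, where $F_n$ maps $U_{1:M}$ into $\mathcal{X}_n^t$. Suppose that the law of each $F_n$ does not depend on $m$. Then, $\CP\geq\frac1t\min_mI(U_m;Y|F)$, where $F\sim P_m$ is independent of $U_{1:M}$ and $Y$ is the output for the input $F(U_{1:M})$.
\end{lemma}

\begin{Proof}
Encode each $W_m$ with its own random codebook, whose symbols are i.i.d.\ copies of $U_m$. For every symbol position, a user who wants $W_m$ draws a fresh $F\sim P_m$ and asks database $n$ to apply $F_n$ to the $M$ coded symbols. This is private for every choice of codebooks. Averaged over the other codebooks, the user sees a memoryless channel from $U_m$ to $(Y,F)$. By the channel coding theorem, the average sum of the $M$ error probabilities vanishes at any smaller rate. We fix codebooks that do at least as well as the average.
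\end{Proof}

\section{Uncomputability Proof for MAC-PIR}\label{sec:unc}
A \emph{test} consists of a finite set $\Sigma$, a finite prefix-closed set $K$ of reduced words in the free group on $\Sigma$, and a family $\mathcal{P}$ of subsets of $K$. The empty word is denoted by $1$. A \emph{strategy} is a homomorphism $\sigma$ from the free group to the permutations of $[t]$, for some $t$. A point $\eta\in[t]$ is \emph{accepted} if $\{w\in K:\sigma(w)\eta=\eta\}\in\mathcal{P}$. The \emph{value} of the test is the supremum, over all strategies, of the fraction of accepted points.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}]\label{Thm3}
There is an algorithm that maps each Turing machine to a test whose value is $1$ if the machine halts, and is less than $1$ otherwise.
\end{theorem}

This combines Main Theorem~II of \cite{BCLV} with \cite[Theorem~1.1]{BCV}. There, a test applies one of finitely many checks at random. We require all checks of positive probability at once, which does not affect whether the value is $1$. We assume that some member of $\mathcal{P}$ contains the empty word, since otherwise the value is visibly $0$.

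We pass from a test to a system of entropy constraints, then to a broadcast network, and finally to a MAC.

\subsection{From Tests to Entropy Constraints}
An \emph{entropy system} consists of a finite alphabet $\cl$ and maps $b_j,u_j:\cl\to\{0,1\}^{\ell_j}$, $j\in[J]$. We write the $j$th constraint as $b_j\Rightarrow u_j$. An \emph{$\epsilon$-solution} is a random string $\Theta\in\cl^t$, of any length $t$, such that
\begin{align}\label{solution}
H(b_j(\Theta))\geq(\ell_j-\epsilon)t,\qquad H(u_j(\Theta)|b_j(\Theta))\leq\epsilon t,\qquad j\in[J].
\end{align}
Thus, the left side of each constraint is nearly uniform and nearly determines the right side. The system is \emph{solvable} if it has an $\epsilon$-solution for every $\epsilon>0$.

\begin{lemma}[Permutations from entropy]\label{L:system}
From a test, one can compute an entropy system that is solvable if and only if the test has value $1$.
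\end{lemma}

\begin{Proof}
A string over $\cl$ is a tuple of binary strings $X$, $\tilde X$, $X_a$ ($a\in\Sigma$), and $S_{w,i}$ ($w\in K$, $0\leq i\leq2|K|$). The alphabet $\cl$ is defined by requiring, at each position $\eta$,
\begin{align}\label{alphabet}
\{w\in K:S_{w,i}(\eta)=S_{1,i}(\eta)\text{ for all }i\}\in\mathcal{P}.
\end{align}
If the group elements $w$ and $wa$ are both in $K$, we call $(S_{w,i},S_{wa,i})$ an \emph{$a$-link}. For a binary string $S$ and a bit $c$, let $X^{S,c}$ agree with $X$ where $S=c$, and with $\tilde X$ elsewhere. The constraints are
\begin{align}
&(X,\tilde X)\Rightarrow X_a,\qquad(X_a,\tilde X)\Rightarrow0,\qquad(S_{w,i},X,\tilde X)\Rightarrow0,\label{con1}\\
&S\Rightarrow S',\qquad(S,X^{S,c})\Rightarrow X_a\cdot\mathbf{1}\{S'=c\},\label{con2}
\end{align}
for all $a,w,i,c$ and all $a$-links $(S,S')$. Right sides are padded with zeros to the required width. The intended solution has $X_a=X\circ\sigma(a)$ and $S'=S\circ\sigma(a)$.

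\paragraph{The converse proof:} Consider an $\epsilon$-solution. We write $\alpha\lesssim\alpha'$ if $\alpha\leq\alpha'+\delta(\epsilon)t$, where $\delta$ depends only on the test and $\delta(\epsilon)\to0$ as $\epsilon\to0$.

\emph{Step 1: Uniform inputs.} Let $\Xi=(X,\tilde X,(X_a)_a)$. By \eqref{con1}, $H(\Xi)\lesssim2t$, and hence $H(S|\Xi)\gtrsim t$ for every $S=S_{w,i}$. Marton's transportation inequality \cite{Marton} states that a law $P$ on $\{0,1\}^t$ can be coupled with the uniform law at expected Hamming distance at most $\sqrt{t(t-H(P))(\ln2)/2}$. We apply it conditionally on $\Xi$. For each $S$, this lets us adjoin a uniform string $T$, independent of $\Xi$, with $\E d_H(S,T)\lesssim0$.

To \emph{run} a link $(S,S')$ on $T$ means to draw $(S,S')$ from its conditional law given $(\Xi,T)$. On any uniform input that is independent of $\Xi$, this reproduces the law of $(\Xi,T,S,S')$. Fano's inequality and \eqref{con2} give
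\begin{align}\label{small}
H(S,S'|T)\lesssim0.
\end{align}

\emph{Step 2: Absent patterns remain rare.} Let $(T_1,T_2,T_3)$ be independent of $\Xi$, with each $T_i$ uniform, and suppose that a pattern $(c_1,c_2,c_3)$ never occurs at any position. Run three $a$-links, not necessarily distinct, independently on these inputs to get $(S_i,S_i')$. We claim that
\begin{align}\label{pattern}
\E|I|\lesssim0,\quad\text{where }I=\{\eta:S_i'(\eta)=c_i\text{ for }i=1,2,3\}.
\end{align}

Let $G=(\tilde X,(T_i,S_i,S_i')_{i=1}^3)$ and $Z=X_a|_I$. By \eqref{con1} and \eqref{small}, we have $H(X|G)\gtrsim t$ and $H(X_a|G)\gtrsim t$. Since the pattern is absent, the inputs determine a partition $I_1,I_2,I_3$ of $[t]$ with $T_i\neq c_i$ on $I_i$. Thus, $\{S_i=c_i\}\subseteq I_i^c\cup\{S_i\neq T_i\}$, and the last constraint in \eqref{con2} gives
\begin{align}\label{outside}
H(Z\,|\,G,X|_{I_i^c})\lesssim0,\quad i=1,2,3.
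\end{align}
Therefore,
\begin{align}
H(X|G,Z)&\geq\sum_iH(X|_{I_i}\,|\,G,Z,X|_{I_i^c})\label{a1}\\
&\gtrsim\sum_iH(X|_{I_i}\,|\,G,X|_{I_i^c})\label{a2}\\
&\geq\sum_i\left(H(X|G)-\E|I_i^c|\right)\gtrsim t,
\end{align}
where \eqref{a1} follows from the chain rule and \eqref{a2} follows from \eqref{outside}. Hence, $I(Z;X|G)\lesssim0$, and with \eqref{outside} we get $H(Z|G)\lesssim0$. On the other hand, $H(Z|G)\geq H(X_a|G)-\E|I^c|\gtrsim\E|I|$. This proves \eqref{pattern}.

\emph{Step 3: Links are permutations.} We combine the linearity test \cite{BLR} with the not-all-equal test \cite{Kalai}, as in \cite[Chapter~7]{OD}. Fix an $a$-link. For a value $\xi$ of $\Xi$ and a position $\eta$, let $\phi(T)=\E[(-1)^{S'(\eta)}|\Xi=\xi,T]$. Its Fourier coefficients $\hat\phi(\alpha)=\E[\phi(T)(-1)^{\sum_{\nu\in\alpha}T(\nu)}]$, $\alpha\subseteq[t]$, satisfy $\sum_\alpha\hat\phi(\alpha)^2\leq1$.

First, run the link on $T_1$, $T_2$ and $T_1\oplus T_2$, with $T_1,T_2$ independent. Let $p_1(\xi,\eta)$ be the conditional probability that the three bits $S_i'(\eta)$ have odd parity. Second, run it on inputs whose positions are independent and uniform over the six non-constant patterns. Let $p_2(\xi,\eta)$ be the conditional probability that the three bits are equal. By \eqref{pattern}, $\E\sum_\eta(p_1+p_2)(\Xi,\eta)\lesssim0$. Fourier expansion gives
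\begin{align}
1-2p_1=\sum_\alpha\hat\phi(\alpha)^3,\qquad p_2=\frac14+\frac34\sum_\alpha\Big(-\frac13\Big)^{|\alpha|}\hat\phi(\alpha)^2\geq\frac29\sum_{|\alpha|\neq1}\hat\phi(\alpha)^2.
\end{align}
Put $p=2p_1+\frac92p_2$. Then $\sum_\nu\hat\phi(\{\nu\})^3\geq1-p$. If $p<1$, some $\nu$ has $\hat\phi(\{\nu\})\geq1-p$. In all cases, there is a position $\nu=\pi_\xi(\eta)$ with $\Pr[S'(\eta)\neq T(\nu)|\Xi=\xi]\leq p$. Consequently, $\E d_H(S',T\circ\pi_\Xi)\lesssim0$.

It follows that $t\lesssim H(S'|\Xi)\lesssim\E|\pi_\Xi([t])|$. By changing $\pi_\xi$ at $t-|\pi_\xi([t])|$ positions, we obtain a permutation $\sigma_\xi(a)$ with $\E d_H(S',T\circ\sigma_\Xi(a))\lesssim0$. To compare any other $a$-link with the fixed one, apply \eqref{pattern} with $T_1=T_2=T_3$. This shows that their second strings are at expected distance $\lesssim0$ on a common input. Since $\E d_H(S,T)\lesssim0$, we conclude that
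\begin{align}\label{link}
\E d_H(S',S\circ\sigma_\Xi(a))\lesssim0\quad\text{for every $a$-link }(S,S').
\end{align}
This involves only the law of $(\Xi,S,S')$, so it holds for the original $\epsilon$-solution. If $a$ has no link, we choose $\sigma_\xi(a)$ arbitrarily.

\emph{Step 4: Passing the test.} Let $\sigma=\sigma_\Xi$, and let $T$ be the uniform string adjoined for $S_{1,0}$. Call $\eta$ \emph{faithful} if, for all $w$ and $i$,
\begin{align}
S_{w,i}(\eta)=S_{1,i}(\sigma(w)\eta),\qquad S_{1,0}(\sigma(w)\eta)=T(\sigma(w)\eta).
\end{align}
By \eqref{link} and induction on the length of $w$, the expected number of unfaithful points is $\lesssim0$. Call $\eta$ \emph{separated} if $T(\sigma(w)\eta)\neq T(\eta)$ for every $w\in K$ that moves $\eta$. Given $\Xi$, each point is separated with probability at least $2^{-|K|}$. At a faithful separated point, the set in \eqref{alphabet} is exactly $\{w\in K:\sigma(w)\eta=\eta\}$, so the point is accepted. Hence, the expected number of rejected points is at most $2^{|K|}$ times the expected number of unfaithful points. Letting $\epsilon\to0$ shows that the value is $1$.

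\paragraph{The achievability proof:} Let $\sigma$ reject at most $\epsilon t$ points. The graph that joins $\eta$ to each $\sigma(w)\eta\neq\eta$, $w\in K$, has degree at most $2|K|$, so it has a proper coloring with colors $0,\ldots,2|K|$. Let $\chi_i$ be the indicator of color $i$ for $i\geq1$, and let $\chi_0=0$. For independent uniform strings $X,\tilde X,T$, set
\begin{align}
X_a=X\circ\sigma(a),\qquad S_{w,i}=(T\oplus\chi_i)\circ\sigma(w).
\end{align}
Then \eqref{con1} and \eqref{con2} hold exactly, and \eqref{alphabet} holds at every accepted point. Placing a fixed letter of $\cl$ at the rejected points gives an $O(\epsilon)$-solution.
\end{Proof}

\subsection{From Entropy Constraints to a Symmetric Network}
A PIR scheme may assign different roles to the messages and to the queries in different channel uses, and a memoryless MAC cannot prevent this. We therefore cannot dedicate one receiver to each constraint. Instead, we build a network that looks the same from every receiver and under every permutation of the messages.

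\paragraph{The graph:} Consider the group generated by $g_1,\ldots,g_M$ subject only to $g_m^2=1$. For $N=2$, we identify $\T$ with its Cayley graph. The nodes of types 1 and 2 are the elements of even and odd length, and the sessions of color $m$ are the edges $\{v,vg_m\}$.

Given an entropy system, put $D=8M+4J$ and $\Lambda=3D$. Let $g_m$ act on the reduced words of length at most $20J\Lambda$ by left multiplication, fixing a word if the product is too long. The even elements that act trivially form a normal subgroup of finite index, which is preserved by permutations of the generators. It contains no nontrivial element of length at most $20J\Lambda$, since such an element moves the empty word.

Let $\cg$ be the Cayley graph of the quotient. It is finite, computable and bipartite, its girth exceeds $20J\Lambda$, and each color class is a perfect matching. Let $\Gamma$ be the group of maps $v\mapsto h\psi(v)$ of $\cg$, where $h$ is even and $\psi$ is induced by a permutation of the generators.

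\paragraph{The input:} A \emph{site} is a triple $x=(v,m,m')$, where $v$ is an even vertex of $\cg$ and $m\neq m'$. It lies on the edge $\{v,vg_m\}$, and its \emph{owner} is $m'$. Distances to $x$ are measured from $v$. Define the shift $\tau(v,m,m')=(vg_mg_{m'},m,m')$. An input of the network is a family $z=(z_x)$ with one letter of $\cl$ at each site, and $\cz$ is the set of inputs.

A \emph{slot} is a pair $(x,j)$ with $j\in[J]$. It has the location and owner of $x$, has width $\ell_j$, and reads the letter at $\tau^{j\Lambda}x$:
\begin{align}
b[x,j]=b_j(z_{\tau^{j\Lambda}x}),\qquad u[x,j]=u_j(z_{\tau^{j\Lambda}x}).
\end{align}

\paragraph{The outputs:} Each edge $e=\{v,vg_m\}$, with $v$ even, is a receiver that wants message $m$. Its output $y_e(z)$ has three parts:
\begin{enumerate}
\item \emph{Side slots:} the values $b[\tau^i(v,m,m'),j]$, for all $m'\neq m$, $j\in[J]$ and $i\in\{0,j\}$.
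\item \emph{Masked values:} for the same $(m',j,i)$, the sums $u[\tau^i(v,m,m'),j]\oplus b[\tau^{i+J\Lambda}(v,m',m),j]$. We call the second slot a \emph{mask}.
\item \emph{Clean slots:} the values $b[x,j]$ of all slots owned by $m$ within distance $2D$ of $v$.
\end{enumerate}
To benefit from a mask, the receiver must compute $u$ from the corresponding side slot. A similar device relates index coding to network coding in \cite{EEL}.

Let $\beta$ be the number of bits in the first part, and $R^*$ the number of bits in the other two. Neither depends on $e$. The group $\Gamma$ acts on sites by $(v,m,m')\mapsto(h\psi(v),\psi(m),\psi(m'))$, and this action commutes with $\tau$. Hence, for $\gamma\in\Gamma$ and $z^\gamma_x=z_{\gamma x}$,
\begin{align}\label{symmetry}
y_{\gamma e}(z)\text{ is a reordering of }y_e(z^\gamma)\text{ that depends only on $\gamma$ and $e$.}
\end{align}
The \emph{value} of the network is
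\begin{align}\label{value}
V=\sup\ \frac1t\min_eI(U_{c(e)};y_e(Z)),
\end{align}
where the supremum is over all $t$, all independent finite random variables $U_1,\ldots,U_M$, and all functions $Z\in\cz^t$ of $U_{1:M}$.

\begin{lemma}[Symmetric network]\label{L:network}
$V\geq R^*$ if and only if the entropy system is solvable.
\end{lemma}

\begin{Proof}
In this proof, $Y_e=y_e(Z)$. For a set $\cs$ of slots, $B_\cs$ denotes the strings of their $b$-values, and $\|\cs\|$ is $t$ times their total width. We write $B_e$ for the strings of the side slots of $e$. Constants in $O(\cdot)$ depend only on the network.

\paragraph{The converse proof:} Suppose that $I(U_{c(e)};Y_e)\geq(R^*-\epsilon)t$ for all $e$. Call a set of slots \emph{local} if it lies within distance $D$ of some even vertex. Let
\begin{align}\label{Delta}
\Delta=\max\left\{\|\cs\|-I(B_\cs;U_m):m\in[M],\ \cs\text{ local with all slots owned by }m\right\}.
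\end{align}
Every such set has $H(B_\cs|U_m)\leq\Delta$. If $\cs'$ is local and has no slot owned by $m$, then splitting it by owner and using the independence of $U_{1:M}$ gives
\begin{align}\label{foreign}
H(B_{\cs'}|U_m)\geq\sum_{m'\neq m}I(B_{\cs'};U_{m'})\geq\|\cs'\|-(M-1)\Delta.
\end{align}

We first show that $\Delta$ is small. Let $(m,\cs)$ attain \eqref{Delta}, with $\cs$ within distance $D$ of $v$. Pick $m'\neq m$, and let $e_i$ be the edge of color $m$ at $v(g_mg_{m'})^i$, for $0\leq i<4M$. All slots of $\cs$ are clean slots of every $e_i$. Thus,
\begin{align}
(R^*-\epsilon)t&\leq I(B_\cs;U_m)+H(Y_{e_i}|B_\cs)-H(Y_{e_i}|B_\cs,U_m)\\
&\leq(\|\cs\|-\Delta)+((\beta+R^*)t-\|\cs\|)-H(B_{e_i}|B_\cs,U_m).\label{b1}
\end{align}
The union $\cs'$ of the side slots of these $4M$ edges is local. Summing \eqref{b1} over $i$,
\begin{align}
4M(\Delta-\epsilon t)&\leq\sum_i\left(\beta t-H(B_{e_i}|B_\cs,U_m)\right)\\
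&\leq2\left(\|\cs'\|-H(B_{\cs'}|B_\cs,U_m)\right)\label{b2}\\
&\leq2M\Delta.\label{b3}
\end{align}
For \eqref{b2}, order the slots of $\cs'$, expand each entropy by the chain rule, and condition each term on all earlier slots of $\cs'$. Each slot then contributes a nonnegative amount, and it is a side slot of at most two edges. Inequality \eqref{b3} follows from \eqref{foreign} and $H(B_\cs|U_m)\leq\Delta$. Hence, $\Delta\leq2\epsilon t$.

For any edge $e$ of color $m$, \eqref{foreign} now gives
\begin{align}
H(Y_e|U_m,B_e)=H(Y_e)-I(U_m;Y_e)-H(B_e|U_m)=O(\epsilon)t.
\end{align}
Each mask of $e$ is owned by $m$, so its entropy given $U_m$ is at most $\Delta$. Therefore,
\begin{align}\label{unmask}
H(u[x,j]\,|\,U_m,B_e)=O(\epsilon)t\quad\text{for every side slot $(x,j)$ of $e$.}
\end{align}

Here $B_e$ contains slots for all $J$ constraints, and we must isolate one of them. Fix a site $x_0$ on an edge of color $m$, and let $\Theta=Z_{x_0}$. For $j\in[J]$, write $x=\tau^{-j\Lambda}x_0=(v,m,m')$. The slot $(x,j)$ reads $\Theta$, and it is a side slot of the edges $e$ and $e'$ that carry $x$ and $\tau^{-j}x$.

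It is their only common side slot. Indeed, a common slot with owner $m''$ and index $j'$ requires $(g_mg_{m''})^{i'-i}=(g_mg_{m'})^j$ for some $i,i'\in\{0,j'\}$. By the girth bound, this forces $m''=m'$, $i=0$ and $i'=j'=j$.

The union of the two sets of side slots is local, so \eqref{foreign} gives $I(B_e;B_{e'}|U_m,b_j(\Theta))\leq(M-1)\Delta$. Together with \eqref{unmask}, this yields
\begin{align}
H(u_j(\Theta)|U_m,b_j(\Theta))&\leq H(u_j(\Theta)|U_m,B_e)+H(u_j(\Theta)|U_m,B_{e'})\notag\\
&\quad+I(B_e;B_{e'}|U_m,b_j(\Theta))=O(\epsilon)t.
\end{align}
Also, $\ell_jt-H(b_j(\Theta)|U_m)=O(\epsilon)t$ by \eqref{foreign}. These $2J$ quantities are averages of nonnegative functions of $U_m$. Choose a value of $U_m$ at which their sum is at most its mean. The conditional law of $\Theta$ is then an $O(\epsilon)$-solution.

\paragraph{The achievability proof:} We first check that the side slots, masks and clean slots of $e=\{v,vg_m\}$ read letters at pairwise different sites. All these sites are within distance $6J\Lambda$ of $v$, where $\cg$ is a tree. Only the side slots have an owner other than $m$. Two side slots, or two masks, differ in $m'$ or in the exponent $i+j\Lambda$. Two clean slots that read the same site would be at distance at least $2\Lambda>4D$, which is impossible. Finally, clean slots read sites within distance $2D+2J\Lambda$ of $v$, while masks read sites at distance at least $2(J+1)\Lambda$.

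Give the sites independent copies of an $\epsilon$-solution, and let $U_m$ consist of the strings at the sites owned by $m$. For $e$ of color $m$, the preceding paragraph and \eqref{solution} give
\begin{align}
H(Y_e)&\geq H(B_e)+H(Y_e|(U_{m'})_{m'\neq m})\geq(\beta+R^*-O(\epsilon))t,\\
H(Y_e|U_m)&\leq(\beta+O(\epsilon))t.
\end{align}
Hence, $V\geq R^*-O(\epsilon)$ for every $\epsilon>0$.
\end{Proof}

\subsection{From the Network to a MAC}
The next lemma shows that two databases can simulate the entire network.

\begin{lemma}[Simulation by two databases]\label{L:mac}
From the network and an integer $\kappa\geq1$, one can compute an integer $P_\kappa$ and a deterministic two-input MAC $f_\kappa$ such that
\begin{align}\label{sandwich}
P_\kappa+\kappa V\leq\CP(f_\kappa)\leq P_\kappa+\kappa V+\log(|\Gamma|+2)+1.
\end{align}
\end{lemma}

\begin{Proof}
Denote the projection from $\T$ to $\cg$ by a bar. Let $\mathbb{B}$ be a ball of $\T$, centered at the identity, whose projection covers every edge of $\cg$, and let $n_0$ be its number of edges. Put $\ell=\kappa(\beta+R^*)$ and $P=P_\kappa=n_0^2\ell(2\ell+3)$.

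A channel input is a triple $(v,z,s)$. Here $v$ is a vertex of $\cg$, even for database~1 and odd for database~2, $z\in\cz^\kappa$, and $s=(s_1,\ldots,s_M)$ consists of $M$ \emph{tags} of $P$ bits each. If the two vertices are joined by an edge $e$, and the two inputs have the same $(z,s)$, the output is $(y_e(z),s_{c(e)})$. Otherwise, the output is a special symbol $\perp$.

\paragraph{The converse proof:} Take schemes with $L/t\to\CP$. We have $\CP\geq P$ by the achievability proof below. Apply Lemma~\ref{L:tree}, and fix realizations of the queries on $\mathbb{B}$ for which the sum of the $n_0$ error probabilities vanishes. Then,
\begin{align}\label{fano}
I(W_{c(e)};Y_e)\geq L-o(t)\quad\text{for every edge $e$ of $\mathbb{B}$.}
\end{align}

Let $e,e'$ be edges of $\mathbb{B}$ with different colors. Call a position \emph{bad} for this pair if one of the two outputs is $\perp$, or if the two output tags are equal. At most $2^{2\ell+P+2}$ output pairs are bad, and at most $2^{2\ell+2P}$ are not. If $\alpha$ is the expected fraction of bad positions, then
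\begin{align}
2Pt-o(t)\leq H(Y_e,Y_{e'})\leq t(2\ell+2P+3-\alpha P),
\end{align}
where the first inequality follows from \eqref{fano} and the independence of the messages. Thus, $\alpha\leq(2\ell+3)/P+o(1)$. By the union bound, the expected fraction of positions that are bad for some pair is at most $1/\ell+o(1)$. Call the remaining positions \emph{good}.

At a good position, all nodes of $\mathbb{B}$ send the same $(z,s)$, and the vertices that they send define a map $\varphi:\mathbb{B}\to\cg$ that takes edges to edges. Edges of different colors have different output tags, so their images have different colors. The $M$ edges at the identity therefore define a permutation $\psi$ of the colors. Any other edge of color $m$ must avoid $\psi(m')$ for all $m'\neq m$, so its image has color $\psi(m)$. Hence, $\varphi(vg_m)=\varphi(v)g_{\psi(m)}$ throughout $\mathbb{B}$. That is, $\varphi(v)=\gamma\bar v$ for some $\gamma\in\Gamma$, which may depend on the position and on the messages.

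Define $Z\in\cz^{\kappa t}$ to be $z^\gamma$ at each good position, and a fixed value elsewhere. It is a function of $W_{1:M}$. By \eqref{symmetry}, $Y_e$ can be recovered from $y_{\bar e}(Z)$ and the following data:
\begin{enumerate}
\item At each position, either $\gamma$ or, if the position is not good, whether the output is $\perp$.
\item The output tags.
\item The other $\ell$ output bits at positions that are not good.
\end{enumerate}
These data have entropy at most $t(\log(|\Gamma|+2)+P+1)+o(t)$. By \eqref{fano},
\begin{align}
L-o(t)\leq\min_eI(W_{c(e)};y_{\bar e}(Z))+t(\log(|\Gamma|+2)+P+1).
\end{align}
Since $\bar e$ ranges over all edges of $\cg$, the minimum is at most $\kappa tV$. This proves the upper bound.

\paragraph{The achievability proof:} Take $\kappa$ independent copies of any $(U_{1:M},Z)$ in \eqref{value}, and adjoin $t$ independent uniform tags to the $m$th variable, for each $m$. A user who wants message $m$ draws a uniform edge $e$ of color $m$, and sends its even endpoint to database~1 and its odd endpoint to database~2. Each color class is a perfect matching, so each query is uniform for every $m$. Each database transmits its vertex, the copies of $Z$, and all tags. The user obtains the tags of message $m$ and the copies of $y_e(Z)$. Lemma~\ref{L:outer} gives $\CP\geq P+\kappa V$.
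\end{Proof}

\subsection{Proof of Theorem~\ref{Thm1}}
It suffices to take $N=2$, since we can add databases with one-letter input alphabets. Suppose that an algorithm lists valid upper bounds that come within $g$ of $\CP(f)$ for every $f$. Given a Turing machine, construct the test, the entropy system and the network. By Theorem~\ref{Thm3} and Lemmas~\ref{L:system} and~\ref{L:network}, the machine halts if and only if $V\geq R^*$.

Search through all $\kappa$, and all listed pairs, for a pair $(f_\kappa,r)$ with $r<P_\kappa+\kappa R^*$. If the machine halts, the lower bound in \eqref{sandwich} shows that no such pair exists. If it does not halt, then $V<R^*$. The upper bound in \eqref{sandwich} shows that such a pair is listed as soon as
\begin{align}
\kappa(R^*-V)>g+\log(|\Gamma|+2)+1.
\end{align}
The search thus terminates exactly for the machines that do not halt, which is impossible. Finally, an algorithm that approximates $\CP$ to within a fixed number of bits would give such a list for some $g$, by adding a constant to its outputs. This completes the proof.

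\section{Privacy for Free}\label{sec:free}
\subsection{Converse Proof}
Let $\Omega$ be the compact space of assignments $x=(x_v)$ of one input letter to each node of $\T$. For a session $e$, its \emph{row} is the output distribution $\rho_e(x)=p(\cdot|x_e)$. The following lemma extracts a one-letter object from schemes that approach $C_0$. Its proof adapts the wringing technique of Dueck and Ahlswede \cite{Dueck,Ahlswede}. The additional difficulty is that the conditioning must preserve the symmetry of the tree, since this symmetry is what gives privacy.

\begin{lemma}[Invariant wringing]\label{L:wring}
If $\CP=C_0$, there is a random probability measure $\mu$ on $\Omega$, whose law is invariant under automorphisms, such that almost surely:
\begin{enumerate}
\item[(i)] Under $\mu$, the input $x_e$ of every session achieves $C_0$.
\item[(ii)] Under $\mu$, the $M$ families of rows $(\rho_e)_{c(e)=m}$, $m\in[M]$, are mutually independent.
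\end{enumerate}
\end{lemma}

\begin{Proof}
Take schemes with $L/t\to C_0$ and apply Lemma~\ref{L:tree}. For a session $e$ of color $m$,
\begin{align}\label{tight}
tC_0\geq I(A_e;Y_e|Q)=I(W_m;Y_e|Q)+I(A_e;Y_e|W_m,Q).
\end{align}
The first term on the right is $tC_0-o(t)$, so the second is $o(t)$.

Let $S_e$ be the string of rows of $A_e$, and pass $A_e$ through the channel $a$ times independently. Given $(W_m,Q)$, these outputs carry at most $a\cdot o(t)$ bits about $A_e$. They also identify each row with an error probability that vanishes uniformly as $a\to\infty$, because there are finitely many distinct rows. Letting $t\to\infty$ and then $a\to\infty$ gives $H(S_e|W_m,Q)=o(t)$. Now fix a finite set of sessions. Let $S'$ collect their row strings of color $m$, and $S''$ those of the other colors. Since the messages are independent,
\begin{align}\label{almost}
I(S';S''|Q)=o(t).
\end{align}

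Fix a root node $v_0$, an integer $r_0$, and $\delta\in(0,1)$. Let $\eta,\eta_1,\eta_2,\ldots$ be independent uniform positions, independent of everything else. For $0\leq r\leq r_0$, put $t_r=\lceil\delta^{r_0+1-r}t\rceil$. Let $G_r$ consist of $Q$, the sequence $(\eta_i)$, and the letters $A_v(\eta_i)$ for all $i\leq t_r$ and all $v$ within distance $r$ of $v_0$. These letters have entropy at most $\zeta t_r$, where $\zeta$ depends on $r_0$ but not on $t$ or $\delta$.

Let $\mu_r$ be the conditional law of $(A_v(\eta))_v$ given $(G_r,\eta)$, and choose $r$ uniformly in $[r_0]$. We define the law of $\mu$ by taking weak limit points as $t\to\infty$, then $\delta\to0$, and then $r_0\to\infty$. These exist by compactness. All the quantities below are continuous functions of finite marginals, so their expectations pass to the limit.

\emph{Invariance.} Let an automorphism move $v_0$ by a distance $d$, and define $\mu_r'$ using the moved root. By Lemma~\ref{L:tree}, $\mu_r'$ has the same law as the image of $\mu_r$ under the automorphism. For a cylinder set $B$, the sequence $\mu_r(B)$ is a martingale in $[0,1]$. For $d\leq r\leq r_0-d$, the conditioning of $\mu_r'$ lies between those of $\mu_{r-d}$ and $\mu_{r+d}$. Thus,
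\begin{align}
\E(\mu_r(B)-\mu_r'(B))^2\leq4\,\E(\mu_{r+d}(B)-\mu_{r-d}(B))^2.
\end{align}
By orthogonality of martingale increments, the right sides sum to at most $8d$. The average of the left side over $r\in[r_0]$ is therefore $O(d/r_0)$, so the limit law is invariant.

\emph{Property (i).} The expected mutual information of session $e$ under $\mu_r$ is
\begin{align}
I(A_e(\eta);Y_e(\eta)|G_r,\eta)\geq\frac1tI(A_e;Y_e|G_r)\geq C_0-\zeta\delta-o(1),
\end{align}
where the first inequality holds because the channel is memoryless, and the second follows from \eqref{tight}. Since no input distribution exceeds $C_0$, (i) follows.

\emph{Property (ii).} Let $r$ be large enough that the ball of radius $r$ contains all nodes of the sessions in \eqref{almost}. Let $\tilde S'$ and $\tilde S''$ be the samples of $S'$ and $S''$ at the positions $\eta_i$, $t_{r-1}<i\leq t_r$. Put $s=t_r-t_{r-1}$ and $h_r=H(S'(\eta),S''(\eta)|G_r,\eta)$. Then,
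\begin{align}
H(\tilde S'|G_{r-1})&\geq sH(S'(\eta)|G_r,\eta),\label{c1}\\
H(\tilde S',\tilde S''|G_{r-1})&\leq sh_{r-1},\label{c2}\\
I(\tilde S';\tilde S''|G_{r-1})&\leq\zeta t_{r-1}+o(t).\label{c3}
\end{align}
Here \eqref{c1} follows from the chain rule, since each $\eta_i$ is a fresh uniform position and all earlier samples are determined by $G_r$. It also holds for $S''$. Inequality \eqref{c2} is subadditivity, and \eqref{c3} follows from \eqref{almost}. Combining them,
\begin{align}
I(S'(\eta);S''(\eta)|G_r,\eta)\leq h_{r-1}-h_r+\frac{\zeta\delta}{1-\delta}+o(1).
\end{align}
The differences $h_{r-1}-h_r$ telescope, and $h_r$ is bounded in terms of the fixed set of sessions. Hence, the average over $r$ vanishes in the limit. Almost surely, the chosen rows of color $m$ are therefore independent under $\mu$ of all the other chosen rows. There are countably many choices of a finite set and a color, so (ii) follows.
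\end{Proof}

\medskip
We now derive \eqref{free}. Draw $\mu$. For each color $m$, draw $k$ independent samples $\mathbf{r}_m^1,\ldots,\mathbf{r}_m^k$ of the family of rows of that color, independently across colors. By (ii), for each $\omega\in[k]^M$, the tuple $(\mathbf{r}_1^{\omega_1},\ldots,\mathbf{r}_M^{\omega_M})$ has the joint law of all the rows under $\mu$. We may therefore draw $x^\omega\in\Omega$ from $\mu$, conditionally on having these rows. Set $F_v(\omega)=x_v^\omega$.

Let $P_m$ be the law of the table formed by the $N$ maps $F_v$ of a session $e$ of color $m$. By invariance, the law of $F_v$ depends only on the type of $v$, so $P_1,\ldots,P_M$ are feasible for \eqref{LP}. For this table, the output distribution given $\omega$ is $\rho^{\omega_m}$, where $\rho^i$ is the row of $e$ in $\mathbf{r}_m^i$. Given $\mu$, the rows $\rho^1,\ldots,\rho^k$ are i.i.d. Let $q$ be their mean, and let $\bar\rho=\frac1k\sum_i\rho^i$. Then, conditionally on $\mu$,
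\begin{align}
\E I_m(F)&=\E D(\rho^1\|q)-\E D(\bar\rho\|q)\\
&\geq C_0-\frac{1}{k\ln2}\sum_{y:q(y)>0}\frac{\text{Var}(\rho^1(y))}{q(y)}\label{d1}\\
&\geq C_0-\frac{|\mathcal{Y}|-1}{k\ln2},\label{d2}
\end{align}
where \eqref{d1} follows from (i) and the $\chi^2$ bound on relative entropy, and \eqref{d2} follows from $\text{Var}(\rho^1(y))\leq q(y)(1-q(y))$. Averaging over $\mu$ proves \eqref{free}.

\subsection{Achievability Proof}
Apply Lemma~\ref{L:outer} with $t=1$, with $U_m$ uniform on $[k]$, and with an optimal solution of \eqref{LP}. This shows that $\lambda_k$ is achievable. If \eqref{free} holds, letting $k\to\infty$ gives $\CP=C_0$. This completes the proof of Theorem~\ref{Thm2}.

\subsection{Conjunction and Disjunction MACs}\label{sec:and}
We prove necessity in Corollary~\ref{Cor}. Suppose that the conjunction MAC has $\CP=C_0=1$, and fix a realization of $\mu$ that satisfies Lemma~\ref{L:wring}. The channel is deterministic, so each row determines the output. By (i) and (ii), the outputs of the $M$ sessions at a node $v$ are independent uniform bits. If $x_v=0$, all of them are $0$. Hence, $\mu(x_v=0)\leq2^{-M}$. A session outputs $0$ only if one of its $N$ inputs is $0$, so
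\begin{align}
\frac12\leq N2^{-M}.
\end{align}
This gives $N\geq2^{M-1}$. Complementing the inputs and the output gives the result for the disjunction MAC.

\section{Conclusion}
We showed that the MAC-PIR capacity of finite-alphabet channels cannot be approximated within a fixed number of bits by any algorithm, even with two databases, two messages and a deterministic channel. Computable capacity formulas must therefore be sought for restricted classes of channels. We characterized one such class, the channels with free privacy, by a sequence of linear programs, and we found the exact threshold $N=2^{M-1}$ for the conjunction MAC. We have not determined whether free privacy is decidable, nor the capacity of the conjunction MAC below this threshold.

\end{document}
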